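\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title[A Reflection Proof]{A Reflection Proof of the Dey--Reich Convergence Theorem for Inverse Quasi-Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dey and Reich proved that, under explicit bounds on the parameters, a discretized neural network converges to the solution of an inverse quasi-variational inequality governed by a strongly monotone Lipschitz mapping and a moving convex set. We give a short proof of this theorem in its entire parameter range. Replacing the projection by the associated reflection splits one step of the method into two mappings whose Lipschitz constants add up to less than one. Existence, uniqueness and linear convergence follow together. The argument allows longer steps, and applies to set-valued mappings whose projections depend on the state with a Lipschitz constant smaller than the modulus of strong monotonicity. It also yields the Dey--Reich stability theorem for the continuous network, with a corrected exponent.
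\end{abstract}

\maketitle

\section{Introduction}\label{Sec:1}

We work in $\R^n$ with its Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The identity mapping is written $I$, and $P_C$ stands for the nearest point projection onto a nonempty, closed and convex set $C$.

Consider $f:\R^n\to\R^n$ and a mapping $\Phi:\R^n\to2^{\R^n}$ whose values are nonempty, closed and convex. A point $x^*$ solves the associated \emph{inverse quasi-variational inequality problem} (IQVIP) if
\begin{equation}\label{IQVIP}
f(x^*)\in\Phi(x^*)\quad\text{and}\quad\langle x^*,y-f(x^*)\rangle\ge0\quad\forall y\in\Phi(x^*).
\end{equation}
For constant $\Phi$ this is the inverse variational inequality, which He and Liu \cite{HL} treated by a projection method and Zou et al.\ \cite{Zou} by a neural network. For general $\Phi$, fix $\alpha>0$ and put
\[
S(x):=P_{\Phi(x)}(f(x)-\alpha x)-f(x).
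\]
Dey and Reich \cite{DR} introduced the network
\begin{equation}\label{network}
\dot x=\lambda(t)S(x)
\end{equation}
and its discretization
\begin{equation}\label{scheme}
x_{k+1}=x_k+\lambda_kS(x_k),\qquad k=0,1,2,\dots.
\end{equation}

Their principal result \cite[Theorem 6.1]{DR}, restated in full as Theorem \ref{Thm:DR} below, gives bounds on the parameters under which \eqref{scheme} converges. It assumes that $f$ is $\beta$-strongly monotone and $L$-Lipschitz, and that $\Phi(x)=s(x)+\Omega$ with $s$ Lipschitz. Their proof first obtains $x^*$ from a separate existence theorem. It then combines the variational inequalities at $x_k$ and at $x^*$, derives two different estimates for $\langle S(x_k),x_k-x^*\rangle$ by Young's inequality, and inserts both into the expansion of $\|x_{k+1}-x^*\|^2$. They also asked whether more general $\Phi$ can be allowed.

Trinh and Vuong \cite{TV} showed that, for suitable parameters, linear convergence does not require the special form of $\Phi$. (We know that paper through the accounts in \cite{HTV,Tran}.) Short estimates of $S$ for general $\Phi$ appear in Tran and Hai \cite{TH}, in Hai, Trinh and Vuong \cite[Proposition 3.1]{HTV} and in Tran \cite[Lemma 2.8]{Tran}. These estimates give decay only when $\alpha^2-2\alpha\beta+L^2<\beta^2$, which forces $L<\sqrt2\,\beta$. They therefore do not recover the Dey--Reich theorem, in which $L/\beta$ is unrestricted.

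In this paper we prove that theorem by showing directly that $I+\lambda S$ is a strict contraction. The proof consists of applying the triangle inequality to the identity
\begin{equation}\label{key}
x+\lambda S(x)=\frac{\lambda}{2}\Big[\big(\gamma x-f(x)\big)+(2P_{\Phi(x)}-I)\big(f(x)-\alpha x\big)\Big],
\end{equation}
where $\gamma=2/\lambda-\alpha$. Both summands are controlled by the standard Lipschitz bound for $aI-f$, taken at $a=\gamma$ and at $a=\alpha$. No solution has to be known beforehand, and the special form of $\Phi$ plays no role in the estimate.

The closest earlier argument is the proof of \cite[Theorem 3.2]{DR}, which establishes the contraction property for the single step size $\lambda=1/\alpha$. Convexity extends that property to $\lambda<1/\alpha$, but the convergence theorem allows $\alpha\lambda$ to be arbitrarily close to $2$. Identity \eqref{key} handles all these step sizes at once. Its ingredients are classical. The passage from $P_C$ to the nonexpansive reflection $2P_C-I$ is standard in operator splitting \cite{BC,LM}. When $C$ is the nonnegative orthant, it is the device that turns complementarity problems into absolute value equations \cite{MM}. What we add is the splitting \eqref{key} and its application to \eqref{scheme}.

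Section \ref{Sec:2} contains the elementary facts we need, with proofs. In Section \ref{Sec:3} we prove the contraction estimate and deduce that \eqref{IQVIP} is uniquely solvable. Section \ref{Sec:4}, which is not needed for the discrete result, treats the network \eqref{network}. The convergence theorem is proved in Section \ref{Sec:5}. An example and a conclusion follow in Sections \ref{Sec:6} and \ref{Sec:7}. All references to statements of \cite{DR} are to the arXiv version.

\section{Preliminaries}\label{Sec:2}

The material in this section is standard.

\begin{definition}
Let $L,\beta>0$. We call $f$ \emph{$L$-Lipschitz} if $\|f(x)-f(y)\|\le L\|x-y\|$ for all $x,y$, and \emph{$\beta$-strongly monotone} if $\langle f(x)-f(y),x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$.
\end{definition}

If $f$ has both properties, then $L\ge\beta$ by the Cauchy--Schwarz inequality. Moreover, expanding $\|a(x-y)-(f(x)-f(y))\|^2$ shows that, for $a\ge0$,
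\begin{equation}\label{rho}
aI-f\ \text{ is $\rho(a)$-Lipschitz, where }\ \rho(a):=\sqrt{a^2-2a\beta+L^2}.
\end{equation}

We use the variational description of the projection \cite{BC}:
\begin{equation}\label{proj}
p=P_C(u)\iff p\in C\ \text{ and }\ \langle u-p,y-p\rangle\le0\quad\forall y\in C.
\end{equation}
With $C=\Phi(x)$, $u=f(x)-\alpha x$ and $p=f(x)$, it says that the solutions of \eqref{IQVIP} are exactly the zeros of $S$.

\begin{lemma}\label{Lem:refl}
For every nonempty, closed and convex set $C$, the mappings $R_C:=2P_C-I$ and $I-P_C$ are nonexpansive, that is, $1$-Lipschitz.
\end{lemma}

\begin{proof}
Let $d=P_C(u)-P_C(v)$. Apply \eqref{proj} at $u$ with $y=P_C(v)$ and at $v$ with $y=P_C(u)$, and add. This gives $\|d\|^2\le\langle d,u-v\rangle$, which is equivalent to $\|2d-(u-v)\|^2\le\|u-v\|^2$. Thus $R_C$ is nonexpansive, and so is $I-P_C=\frac12(I-R_C)$.
\end{proof}

\section{Existence and uniqueness for the IQVIP}\label{Sec:3}

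Our general results are proved under the following assumptions.
\begin{itemize}
\item[(H1)] $f$ is $\beta$-strongly monotone and $L$-Lipschitz.
\item[(H2)] $\Phi$ has nonempty, closed and convex values and, for some $\kappa\in[0,\beta)$,
\[
\|P_{\Phi(x)}(z)-P_{\Phi(y)}(z)\|\le\kappa\|x-y\|\quad\forall x,y,z\in\R^n.
\]
\item[(H3)] $\displaystyle\alpha>\alpha_0:=\frac{L^2-\kappa^2}{2(\beta-\kappa)}$.
\end{itemize}
Since $L\ge\beta$, we have $\alpha_0\ge(\beta+\kappa)/2>\kappa$. The identity
\[
(a-\kappa)^2-\rho(a)^2=2(\beta-\kappa)(a-\alpha_0)
\]
therefore shows that
\begin{equation}\label{gap}
\rho(a)\le a-\kappa\quad\forall a\ge\alpha_0,\qquad\text{and}\qquad
\delta:=\frac{\alpha-\kappa-\rho(\alpha)}{2}>0.
\end{equation}

\begin{lemma}\label{Lem:main}
Assume {\rm(H1)--(H3)} and let $0<\lambda\le2/(\alpha+\alpha_0)$. Then $I+\lambda S$ is a strict contraction with constant $1-\delta\lambda$.
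\end{lemma}

\begin{proof}
Put $G(x):=R_{\Phi(x)}(f(x)-\alpha x)$, so that
\begin{equation}\label{split}
2S=G-f-\alpha I.
\end{equation}
For $u=f(x)-\alpha x$ and $v=f(y)-\alpha y$, Lemma \ref{Lem:refl}, (H2) and \eqref{rho} give
\begin{equation}\label{G}
\begin{split}
\|G(x)-G(y)\|&\le\|R_{\Phi(x)}(u)-R_{\Phi(x)}(v)\|+2\|P_{\Phi(x)}(v)-P_{\Phi(y)}(v)\|\\
&\le(\rho(\alpha)+2\kappa)\|x-y\|.
\end{split}
\end{equation}
Let $\gamma:=2/\lambda-\alpha$. Then $\gamma\ge\alpha_0$, so $\gamma I-f$ is $(\gamma-\kappa)$-Lipschitz by \eqref{rho} and \eqref{gap}. By \eqref{split}, we have $I+\lambda S=\frac\lambda2[(\gamma I-f)+G]$. This mapping is thus Lipschitz with constant
\[
\frac\lambda2\big[(\gamma-\kappa)+(\rho(\alpha)+2\kappa)\big]=\frac\lambda2(\gamma+\alpha-2\delta)=1-\delta\lambda.\qedhere
\]
\end{proof}

\begin{theorem}\label{Thm:exist}
Under {\rm(H1)--(H3)}, problem \eqref{IQVIP} has exactly one solution $x^*$.
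\end{theorem}

\begin{proof}
Take $\lambda=2/(\alpha+\alpha_0)$. The solutions are the fixed points of $I+\lambda S$, and by Banach's theorem a strict contraction of $\R^n$ has exactly one fixed point.
\end{proof}

\begin{remark}
This is \cite[Theorem 3.2]{DR}, where (H3) is written as $L^2-2\alpha(\beta-\kappa)<\kappa^2$. The condition $\kappa<\beta$ is not stated there, but cannot be omitted. On $\R$, the data $f(x)=x$ and $\Phi(x)=\{x+1\}$ satisfy the remaining conditions with $L=\beta=\alpha=1$ and $\kappa=2$, and there is no solution. Later papers \cite{HTV,TH} quote the result with the hypothesis $\rho(\alpha)+\kappa<\alpha$, which is equivalent to ours because $\rho(\alpha)\ge\alpha-\beta$.
\end{remark}

\section{Stability analysis}\label{Sec:4}

Identity \eqref{split} also shows that $-S$ is strongly monotone. For results of this kind on classical variational inequalities, see Zhao and Li \cite{ZL}.

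\begin{theorem}\label{Thm:flow}
Assume {\rm(H1)--(H3)}, let $\lambda:[0,\infty)\to(0,\infty)$ be continuous, and put $m:=\delta+(\beta-\kappa)/2>0$. For every $t_0\ge0$ and $x_0\in\R^n$, the network \eqref{network} has a unique trajectory on $[t_0,\infty)$ with $x(t_0)=x_0$, and
\begin{equation}\label{flowrate}
\|x(t)-x^*\|\le\|x_0-x^*\|\exp\Big(-m\int_{t_0}^t\lambda(\tau)\,d\tau\Big).
\end{equation}
In particular, $x^*$ is globally asymptotically stable if $\int_{t_0}^\infty\lambda=\infty$, and globally exponentially stable if $\inf\lambda>0$.
\end{theorem}

\begin{proof}
By \eqref{split} and \eqref{G}, $S$ is globally Lipschitz, so the Picard--Lindel\"of theorem provides a unique global trajectory. The same two formulas and $S(x^*)=0$ give
\[
2\langle S(x),x-x^*\rangle\le(\rho(\alpha)+2\kappa-\beta-\alpha)\|x-x^*\|^2=-2m\|x-x^*\|^2.
\]
Hence $\|x(t)-x^*\|^2\exp\big(2m\int_{t_0}^t\lambda\big)$ has a nonpositive derivative.
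\end{proof}

\begin{remark}\label{Rem:rate}
The stability theorem \cite[Theorem 5.2]{DR} assumes that
\[
c:=1+2\kappa-2\beta+\rho(\alpha)^2<0\quad\text{and}\quad L^2-2\alpha(\beta-\kappa)<\kappa^2.
\]
The first inequality implies $\kappa<\beta$, and the second is then (H3). So Theorem \ref{Thm:flow} contains both stability assertions of that theorem. Since $\rho(\alpha)\ge\beta-\alpha$, we also have
\[
m\ge\beta-\kappa-\rho(\alpha)\ge-c/2.
\]
Thus \eqref{flowrate} yields the decay factor $\exp(\frac c2\int_{t_0}^t\lambda)$, which is what the Lyapunov computation in \cite{DR} proves. The factor printed there, $\exp(c\int_{t_0}^t\lambda)$, is valid for the squared distance but can fail for the distance itself; see Example \ref{Ex}.
\end{remark}

\section{Discretization of the network}\label{Sec:5}

We first state what Lemma \ref{Lem:main} gives for general $\Phi$, and then specialize to the theorem of Dey and Reich.

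\begin{theorem}\label{Thm:disc}
Assume {\rm(H1)--(H3)} and let $0<\lambda_k\le2/(\alpha+\alpha_0)$ for all $k$. For every $x_0\in\R^n$, the sequence \eqref{scheme} satisfies
\[
\|x_{k+1}-x^*\|\le(1-\delta\lambda_k)\|x_k-x^*\|.
\]
It converges to $x^*$ if $\sum_k\lambda_k=\infty$, and does so linearly if $\inf_k\lambda_k>0$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{Lem:main} to $x_k$ and the fixed point $x^*$, and use $1-\delta\lambda_k\le e^{-\delta\lambda_k}$.
\end{proof}

\begin{theorem}[{\cite[Theorem 6.1]{DR}}]\label{Thm:DR}
Let $f$ be $\beta$-strongly monotone and $L$-Lipschitz. Let $\Phi(x)=s(x)+\Omega$, with $s:\R^n\to\R^n$ an $l$-Lipschitz mapping and $\Omega\subset\R^n$ nonempty, closed and convex. Suppose that
\[
\beta>l,\qquad\alpha>\frac{L^2+l^2}{2(\beta-l)},
\]
and that $0<A<\lambda_k<B$ for all $k$, where
\[
\frac{B^2}{A}<\frac{2\alpha(\beta-l)-(L^2+l^2)}{\alpha^2(\beta-l)}.
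\]
Then \eqref{IQVIP} has a unique solution, and the sequence \eqref{scheme} converges to it linearly from every starting point.
\end{theorem}

\begin{proof}
By translation, $P_{\Phi(x)}(z)=z-(I-P_\Omega)(z-s(x))$. Lemma \ref{Lem:refl} thus gives (H2) with $\kappa=l$, a known observation \cite{NS}. Next, $\alpha_1:=(L^2+l^2)/(2(\beta-l))$ satisfies $\alpha>\alpha_1\ge\alpha_0$, which gives (H3). Finally,
\[
A<\lambda_k<\frac{B^2}{A}<\frac{2(\alpha-\alpha_1)}{\alpha^2}<\frac{2}{\alpha+\alpha_1}\le\frac{2}{\alpha+\alpha_0}.
\]
Theorems \ref{Thm:exist} and \ref{Thm:disc} now apply, and $\|x_k-x^*\|\le(1-\delta A)^k\|x_0-x^*\|$.
\end{proof}

\begin{remark}
The statement in \cite{DR} specifies no rate. Its proof gives a one-step factor $Q$ with
\[
Q^2=1-\lambda\mu\Big(2-\frac{2\alpha_1}{\alpha}-\lambda\alpha\Big),\qquad\text{where }\mu=\beta-l,\quad\lambda=\lambda_k.
\]
Our argument recovers this factor too. Keeping $\rho(\gamma)$ in place of $\gamma-\kappa$ in the proof of Lemma \ref{Lem:main}, we obtain the constant $q=(\rho(\alpha)+\rho(\gamma)+2l)/(\alpha+\gamma)$. For $a\ge\alpha_0$, \eqref{gap} gives
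\[
(\rho(a)+l)^2\le\rho(a)^2+2l(a-l)+l^2=a^2-2\mu(a-\alpha_0).
\]
By the Cauchy--Schwarz inequality,
\[
q^2\le\frac{\lambda}{2}\Big[\frac{(\rho(\alpha)+l)^2}{\alpha}+\frac{(\rho(\gamma)+l)^2}{\gamma}\Big]
\le1-\lambda\mu\Big(2-\frac{\alpha_0}{\alpha}-\frac{\alpha_0}{\gamma}\Big).
\]
If $\gamma\ge\alpha$, then $\alpha_0/\gamma\le\alpha_1/\alpha$. Otherwise $\alpha_0/\gamma\le1<\lambda\alpha$. In both cases $q\le Q$.
\end{remark}

\section{An example}\label{Sec:6}

\begin{example}\label{Ex}
We return to the data of \cite[Example 7.1]{DR}: $f(x)=2x$, $\alpha=2$ and $\Phi(x)=x/4+\Omega$, where $\Omega$ is the closed unit ball of $\R^3$. Here $L=\beta=2$, $\kappa=l=1/4$ and $x^*=0$, and we find
\[
\rho(\alpha)=0,\qquad\alpha_0=\tfrac98,\qquad\delta=\tfrac78,\qquad m=\tfrac74.
\]
The hypotheses of Theorem \ref{Thm:DR} force $\lambda_k<47/112\approx0.42$, whereas Theorem \ref{Thm:disc} allows $\lambda_k\le16/25=0.64$.

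If $\|x\|\le4$, then $0\in\Phi(x)$ and hence $S(x)=-2x$. The trajectory of \eqref{network} with $0<\|x_0\|\le4$ is therefore
\[
x(t)=x_0\exp\Big(-2\int_{t_0}^t\lambda(\tau)\,d\tau\Big).
\]
This is consistent with \eqref{flowrate}. Since $c=-5/2$, it also shows that $c/2$ cannot be replaced by $c$ in the decay factor of Remark \ref{Rem:rate}.
\end{example}

\section{Conclusion}\label{Sec:7}

Under (H1)--(H3), each step of \eqref{scheme} with $0<\lambda_k\le2/(\alpha+\alpha_0)$ is a strict contraction. This one fact contains the Dey--Reich convergence theorem, including the existence and uniqueness of the limit. It also shows that the theorem remains true, with the same bounds on the parameters, for every set-valued mapping satisfying (H2) with $\kappa=l$. Finite dimensionality was not used, so the proofs hold in any nonzero real Hilbert space.

\end{document}
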